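# Censored Quantile Regression without Indicators: Any Number of Independent Causes and a Sharp Tail Threshold for Root-*n* Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for censored quantile regression rely on knowing which observations are censored. We study what can be learned when this is never recorded. Only the covariates and the smallest of $K$ conditionally independent latent times are observed. Each time follows its own, possibly heteroscedastic, linear quantile model at all levels. If the covariates fill an open set and the coefficient curves are continuous, disjoint and have bounded slopes, then $K$ and all regression quantiles within follow-up are identified.

For estimation we assume a bounded nondegenerate design, smooth slope functions, and bounded hazards that are positive at the target quantile. We also assume that the effects of one continuous covariate on the $K$ causes lie in known disjoint intervals. Let the left tails of the log-times be $O(|t|^{-\kappa})$. In fixed dimension the minimax rate is $n^{-1/2}$ if and only if $\kappa>4K-2$, and below this threshold it is $n^{-\kappa/(\kappa+4K-2)}$. For one failure time with covariate-free censoring, the threshold is $4$. Above the threshold, models using $s$ of $p$ covariates are estimated at the rate $\{s\log(ep/s)/n\}^{1/2}$. We also obtain selection consistency and finite-sample confidence sets. The estimator is of minimum distance type, and no efficient algorithm is claimed.

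## 1. Introduction

Quantile regression lets a covariate act differently on early and late failures, which the accelerated failure time (AFT) model does not. For censored data, Ying et al. (1995) and Bang and Tsiatis (2002) estimated a linear median by weighting with the inverse probability of censoring. Portnoy (2003) and Peng and Huang (2008) allowed covariate-dependent censoring by taking all quantiles to be linear, and He et al. (2022) treated that model in high dimension. All these methods use the censoring indicator.

Shows, Lu and Zhang (2010) added an adaptive LASSO penalty to the weighted median estimator. Their simulations included a naive estimator that treats every observed time as a failure. It was badly biased, but they remarked that it selected variables well. This raises the question of how much information the indicator carries. The question also arises when causes of death are unrecorded, when the failed component of a system is unknown, and when a traded quantity is the smaller of supply and demand (Fair and Jaffee, 1972).

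Work on missing indicators usually assumes that some are observed (Gijbels et al., 2007). The identification results of Heckman and Honoré (1989) and Lee and Lewbel (2013) allow dependent risks but use the cause of failure. Without labels, hazards have been separated through a parametric form (Berger and Sun, 1993) or an additive-multiplicative form (Martinussen and Scheike, 2002).

The closest work concerns regression under self-selection with unknown index, where the slopes are constant. Cherapanamjeri et al. (2023) treated Gaussian covariates and errors. Gaitonde and Mossel (2024) allowed unknown, possibly dependent, sub-Gaussian errors under Gaussian covariates, with sample size polynomial in the inverse accuracy. Kalavasis et al. (2025) and Zhou (2026) improved the running time. We add nothing on running time or on the dependence on the number of causes. To our knowledge, however, neither identification nor rates are known for unlabelled heteroscedastic quantile models with unspecified distributions.

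In this paper we obtain both, for any fixed number $K$ of conditionally independent causes. Theorem 1 identifies the model when the coefficient curves are disjoint and the covariates fill an open set. Theorems 2 and 3 give the rates when one continuous covariate separates the causes and the smoothness and design conditions of Section 2.2 hold. With light left tails, the usual parametric and sparse rates are attained without any indicator. With heavy left tails they are not, because very early events cannot be apportioned accurately among the causes.

The main tool is an explicit identity that extracts the cumulative hazard of one cause from the total (Lemma 1). Several of its ingredients are borrowed.

- Recovering moments of slopes from covariate variation comes from random coefficient regression (Beran and Hall, 1992), which is severely ill-posed for bounded covariates (Gaillac and Gautier, 2022). Covariate variation also identifies mixtures of regressions (Hunter and Young, 2012; Kitamura and Laage, 2018).
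- Comparing atomic measures through interpolating polynomials follows Wu and Yang (2020). The same count of moments produces the number $4K-2$ in the mixture rates of Heinrich and Kahn (2018).
- Tests indexed by pairs of models are due to Yatracos (1985). Our balancing weights are in the spirit of Hirshberg and Wager (2021).

Section 2 presents the model, the estimator and its properties. Section 3 treats confidence sets and unknown separation. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Quantile regression with unlabelled causes

### 2.1 The model and its identification

Each subject has covariates $Z\in\mathbb R^p$ and latent times $T_1,\dots,T_K$, $K\ge2$, any of which may be a censoring time. Put $X=(1,Z')'$ and $x=(1,z')'$. We assume

$$\log T_k=\varepsilon_k+b_k(\varepsilon_k)'Z,\qquad k=1,\dots,K.\tag{1}$$

Here $\varepsilon_1,\dots,\varepsilon_K,Z$ are independent, $b_k$ is continuous, and $a\mapsto a+b_k(a)'z$ is nondecreasing for each $z$ in the support of $Z$. The data are $n$ independent copies of $(Y,Z)$, where $Y=\min_k\log T_k$.

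Let $\alpha_k(\tau)$ be the $\tau$-quantile of $\varepsilon_k$ and put $\beta_k(\tau)=b_k\{\alpha_k(\tau)\}$. The conditional $\tau$-quantile of $\log T_k$ is then $\theta_k(\tau)'X$, with $\theta_k=(\alpha_k,\beta_k')'$. Thus (1) is the linear quantile model at all levels, indexed by its intercept. Constant $b_k$ gives the AFT model.

Write $H_k(a)=-\log P(\varepsilon_k>a)$, $F(t|z)=P(Y\le t\mid Z=z)$ and $\Lambda=-\log(1-F)$. Independence and monotonicity give

$$\Lambda(t|z)=\sum_{k=1}^KA_k(t|z),\qquad A_k(t|z)=\int I\{a+b_k(a)'z\le t\}\,dH_k(a).\tag{2}$$

Let $t^*\le\infty$ be the upper endpoint of $\min_k\varepsilon_k$, which is the end of follow-up at $Z=0$.

**Theorem 1 (Identification).** *Consider the models (1) in which*

- *the support of $Z$ contains a neighbourhood of $0$;*
- *each $b_k$ is bounded on every half-line $(-\infty,t]$;*
- *the support of each $\varepsilon_k$ meets $(-\infty,t^*)$ in a nonempty interval;*
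- *$b_k(a)\ne b_l(a)$ whenever $k\ne l$ and $a<t^*$ lies in both supports.*

*Among these models, the law of $(Y,Z)$ determines $K$. Up to one permutation of the causes, it also determines every $\theta_k(\tau)$ with $\alpha_k(\tau)<t^*$.*

Some distinctness is necessary, since if $b_1\equiv b_2$ then only $H_1+H_2$ enters (2).

Linearity of the median alone would not suffice. Let $Z\in[-1,1]$, $\log T_1=\varepsilon_1+\beta Z$ with $\beta>0$, and $\log T_2=\varepsilon_2$. Suppose both hazards are continuous and positive, and let $\alpha$ be the median of $\varepsilon_1$. Take $(\tilde\alpha,\tilde\beta)$ near $(\alpha,\beta)$ with $0<\beta-\tilde\beta<\alpha-\tilde\alpha$, and set

$$D(\tilde\alpha+\tilde\beta z)=\log2-H_1\{\tilde\alpha-(\beta-\tilde\beta)z\},\qquad |z|\le1.$$

Both $D$ and its derivative are positive and small, so $D$ extends to a cumulative hazard with $H_2-D$ nondecreasing. Moving $D$ from the censoring time to the failure time leaves the law of $(Y,Z)$ unchanged. It changes the median of $\log T_1$ to $\tilde\alpha+\tilde\beta Z$.

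### 2.2 The UCQR estimator

Choose the time unit so that the part of follow-up to be used ends at log-time $0$. Fix constants $B>0$, $L>1$, $\kappa>0$, an integer $1\le s\le p$, and disjoint compact intervals $I_1,\dots,I_K$. Let $d_k=1$ if $I_k$ is a single point and $d_k=2$ otherwise, and put

$$J=d_1+\dots+d_K-1.$$

Thus $J=2K-1$ when no interval is a point. We use the following conditions. The first three concern only $a\le0$.

1. *Separation.* The first coordinate of $b_k(a)$ satisfies $b_{k1}(a)\in I_k$.
2. *Sparsity and smoothness.* All $b_k$ vanish outside a common set of at most $s$ coordinates. Also $\|b_k\|_1\le B$ and $\|\dot b_k\|_1\le1-1/L$. The derivatives of orders $1,\dots,J$ are bounded by $L$ and are $L$-Lipschitz in the $\ell_1$ norm.
3. *Follow-up and left tail.* Each $H_k$ is $L$-Lipschitz, and $H_k(a)\le L(1+|a|)^{-\kappa}$.
4. *Design.* $Z=(Z_1,Z_-')'\in[-1,1]^p$. Given $Z_-$, the covariate $Z_1$ has a density of at least $1/L$ on $[-1,1]$. Also $E|e_0+e'Z_-|\ge(e_0^2+\|e\|^2)^{1/2}/L$ whenever $e$ has at most $2s$ nonzero entries.

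Here $\|\cdot\|$ is the Euclidean norm. The covariates in $Z_-$ may be discrete, and neither the hazards nor the design density need be continuous.

Let $\mathcal M$ be the set of models $M=(H_k,b_k)_{k\le K}$ on $(-\infty,0]$ that satisfy Conditions 1–3. For $t\le-B$ and $z\in[-1,1]^p$, the equation $a+b_k(a)'z=t$ has a unique solution $a_k(t,z)\le0$, and $A_k(t|z)=H_k\{a_k(t,z)\}$.

We call $(k,\tau)$ *regular* if $\alpha=\alpha_k(\tau)\in[-L,-4B]$ and

$$|H_k(a)-H_k(\alpha)|\ge|a-\alpha|/L\qquad\text{for all }a\le0\text{ with }|a-\alpha|\le1/L.$$

So a regular quantile lies inside follow-up, and the hazard is positive near it. For fixed $p$, one can make $B$ small by keeping only the subjects in a small box around $0$ and rescaling the covariates.

Put

$$N=\frac{n}{s\log(ep/s)},\qquad R=N^{1/\{2J+\min(\kappa,2J)\}},$$

and assume $N\ge2$. Fix a smooth even probability density $\chi$ with compact support in $(-1,1)$. Fix a smooth function $\zeta$ equal to $1$ on $[-1,\infty)$ and $0$ on $(-\infty,-2]$. Let

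$$\Theta=\{\theta=(\alpha,\beta')':\ -L-2B\le\alpha\le-2B,\ \|\beta\|_1\le B,\ \|\beta\|_0\le s\}.$$

Then $\theta'x\le-B$ for all $\theta\in\Theta$ and $z\in[-1,1]^p$.

The unlabelled censored quantile regression (UCQR) estimator matches the means of certain test functions. Each test function is indexed by two models $M,\tilde M\in\mathcal M$, a cause $k$, a vector $\theta\in\Theta$, and a unit vector $e\in\mathbb R^{p+1}$ with at most $2s$ nonzero slope entries.

**Step 1: A polynomial that selects cause $k$.** For $u\le0$ and $l=1,\dots,K$, define the node

$$v_l(u,z)=b_{l1}\{a_l(\theta'x+u,z)\}-\beta_1,$$

and define $\tilde v_l$ from $\tilde M$ in the same way. If $d_l=1$, these two nodes agree and are counted once. This gives $J+1$ nodes. Let $\sum_{m=0}^Jc_m(u,z)v^m$ be the polynomial in $v$ that equals $1$ at the nodes of cause $k$ and $0$ at the others. At a repeated node its derivative is required to vanish.

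**Step 2: The test function.** Write $\partial_1=\partial/\partial z_1$. Put $g(z)=\chi(z_1)\tanh(e'x)$ and $f_m=(-\partial_1)^m(gc_m)$. Define $W(u,z)=0$ for $u>0$, and

$$W(u,z)=\zeta(u/R)\Big\{f_0(u,z)+\sum_{m=1}^J\int_0^u\frac{(u-w)^{m-1}}{(m-1)!}f_m(w,z)\,dw\Big\},\qquad u\le0.\tag{3}$$

Let $q=\int_0^1\{1-rF-(1-r)\tilde F\}^{-1}dr$, so that $\Lambda-\tilde\Lambda=q\,(F-\tilde F)$. The test function is

$$\psi(y,z)=W(0,z)\,q(\theta'x|z)\,I(y\le\theta'x)-\int_{-2R}^0\partial_uW(u,z)\,q(\theta'x+u|z)\,I(y\le\theta'x+u)\,du.\tag{4}$$

For any model $M^*$, write $\psi_{M^*}(z)=E_{M^*}\{\psi(Y,z)\mid Z=z\}$. For the pair that defines $\psi$, put $\Delta\psi=\psi_M-\psi_{\tilde M}$.

**Step 3: Weights and fit.** Using only the covariates, choose $\omega_1,\dots,\omega_n\in[0,L]$ to minimize, within $1/n$,

$$\sup_\psi\Big|\frac1n\sum_{i=1}^n\Big\{\omega_i\,\Delta\psi(Z_i)-\int_{-1}^1\Delta\psi(z_1,Z_{i,-})\,dz_1\Big\}\Big|.\tag{5}$$

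Then let $\hat M\in\mathcal M$ minimize, within $1/n$,

$$D_n(M^*)=\sup_\psi\Big|\frac1n\sum_{i=1}^n\omega_i\{\psi(Y_i,Z_i)-\psi_{M^*}(Z_i)\}\Big|.$$

For a model $M$, let $\alpha^M$ be the smallest $a\in[-L-2B,-2B]$ with $H_k(a)\ge-\log(1-\tau)$, or $-2B$ if there is none. Put $\theta_k^M(\tau)=(\alpha^M,b_k(\alpha^M)')'$. This is the regression quantile of $M$ whenever $(k,\tau)$ is regular for $M$. The UCQR estimator is $\hat\theta_k(\tau)=\theta_k^{\hat M}(\tau)$.

### 2.3 Theoretical properties of the UCQR estimator

Define

$$r_n=\begin{cases}N^{-1/2},&\kappa>2J,\\ N^{-1/2}\log N,&\kappa=2J,\\ N^{-\kappa/(\kappa+2J)},&\kappa<2J,\end{cases}\qquad\quad \rho_n=\begin{cases}n^{-1/2},&\kappa>2J,\\ (\log n/n)^{1/2},&\kappa=2J,\\ n^{-\kappa/(\kappa+2J)},&\kappa<2J.\end{cases}$$

The letters $c$ and $C$ denote positive constants that depend only on $K,B,L,\kappa$ and the intervals, and in Theorem 3 also on $\tau$. They do not depend on $n$, $s$ or $p$.

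**Theorem 2.** *Suppose Conditions 1–4 hold.*

i. *(Rate) We have*
$$E\sup_{(k,\tau)\ \mathrm{regular}}\|\hat\theta_k(\tau)-\theta_k(\tau)\|\le Cr_n.$$

ii. *(Selection consistency) Let $r_n/\lambda_n\to0$. With probability tending to one, $\{j:|\hat\beta_{kj}(\tau)|>\lambda_n\}$ is the support of $\beta_k(\tau)$, for every regular $(k,\tau)$ whose nonzero slopes exceed $2\lambda_n$ in absolute value.*

**Theorem 3 (Lower bound).** *Let the intervals lie in $(-B,B)$, let $Z$ be uniform on $[-1,1]^p$, and fix $k$ and $\tau\in(0,1)$. Define*

$$\mathcal R_n=\inf_{\check\theta}\sup_M E_M\|\check\theta-\theta_k(\tau)\|,$$

*where $\check\theta$ ranges over all estimators and $M$ over the models in $\mathcal M$ for which $(k,\tau)$ is regular. For $L$ sufficiently large and all large $n$, the following hold.*

i. *$\mathcal R_n\ge c\rho_n$. The same bound holds for the intercept alone and, if $d_k=2$, for the slope $\beta_{k1}(\tau)$ alone.*

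ii. *If $s\ge2$ and $s^2\log(ep/s)\le n$, then $\mathcal R_n\ge cN^{-1/2}$.*

For fixed $p$, the minimax rate over this class is therefore $n^{-1/2}$ **if and only if $\kappa>2J$**, and it is exactly $n^{-\kappa/(\kappa+2J)}$ when $\kappa<2J$. For $\kappa>2J$, the sparse rate $\{s\log(ep/s)/n\}^{1/2}$ is optimal in the range of part (ii).

## 3. Confidence sets and unknown separation

### 3.1 Confidence sets

Given the covariates, a model $M$ determines the distribution of $D_n(M)$. Let $d_n(M)$ be its $(1-\eta)$-quantile, and put $\mathcal C_n=\{M\in\mathcal M:D_n(M)\le d_n(M)\}$.

**Theorem 4.** *Under Conditions 1–4, for every $\eta\in(0,1)$, the set $\mathcal C_n$ contains the true model with probability at least $1-\eta$. Moreover, with $\sup\emptyset=0$,*

$$E\sup_{M\in\mathcal C_n}\ \sup_{(k,\tau)}\|\theta_k^M(\tau)-\theta_k(\tau)\|\le Cr_n/\eta,$$

*where $(k,\tau)$ ranges over the pairs that are regular for the true model.*

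The sets $\{\theta^M_k(\tau):M\in\mathcal C_n\}$ are thus simultaneous confidence regions for all regular causes and levels. Their coverage involves no asymptotic approximation.

### 3.2 Unknown intervals

The intervals give names to the causes. For a fixed true model they can be learned. Take $J=2K-1$ and number the causes by increasing first slope. Let $\mathcal I$ be the finite set of increasing $K$-tuples of disjoint nondegenerate intervals with endpoints in $L^{-1}\mathbb Z\cap[-B-2,B+2]$. Write $\mathcal M(\mathbf I)$ for the class defined by $\mathbf I\in\mathcal I$. Choose $\hat{\mathbf I}$ to minimize $\inf_{M\in\mathcal M(\mathbf I)}Q_n(M)$, where

$$Q_n(M)=\sup_{t<0,\ v\in\mathbb R^p}\Big|\frac1n\sum_{i=1}^nI(Z_i\le v)\big\{I(Y_i\le t-B\|Z_i\|_\infty)-F_M(t-B\|Z_i\|_\infty\,|\,Z_i)\big\}\Big|.$$

**Theorem 5.** *Let $p$ and the true model be fixed, and let Conditions 2–4 hold with $J=2K-1$. Suppose that Condition 1 holds for unknown intervals at mutual distance at least $3/L$. Suppose also that each $H_k$ is strictly increasing on $(-\infty,0]$ and that the support of $Z$ contains a neighbourhood of $0$. Then the UCQR estimator computed with $\hat{\mathbf I}$ has error $O_p(r_n)$, uniformly over regular $(k,\tau)$.*

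## 4. Examples

The table specializes Theorems 2 and 3 to fixed $p$, under their conditions.

| Unlabelled causes | $J$ | Root-$n$ exactly when | Rate at $\kappa=1$ (Cauchy tail) |
|---|---|---|---|
| One failure time, censoring independent of $Z$ | $2$ | $\kappa>4$ | $n^{-1/5}$ |
| One failure time, censoring with its own quantile model | $3$ | $\kappa>6$ | $n^{-1/7}$ |
| $K$ causes with unknown effects of $Z_1$ | $2K-1$ | $\kappa>4K-2$ | $n^{-1/(4K-1)}$ |

The first row takes $I_2=\{0\}$. The models used to prove Theorem 3(i) then have $b_2\equiv0$, so the lower bound holds with censoring fully independent of $Z$.

This is the censoring mechanism of Shows, Lu and Zhang (2010). They simulated $t(5)$, double exponential, extreme value and logistic errors, with uniform censoring times. All of these satisfy the tail bound with $\kappa=5$. Their normal covariates satisfy Condition 4 after restriction to a box and rescaling. Hence, whenever follow-up extends beyond the median at $Z=0$, the data used by their naive estimator determine the whole median regression, including its intercept, at the rate $n^{-1/2}$.

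## 5. Discussion

Under the conditions above, covariates can replace the censoring indicator at no cost in rate, provided very early events are rare enough. The required tail index increases by four with each further cause of unknown effect.

The results assume conditionally independent causes and linear quantiles throughout the part of follow-up that is used. Bounded slopes exclude location-scale models with nonconstant scale and errors unbounded below. The estimator uses the constants that define $\mathcal M$ and solves a nonconvex problem. We give no polynomial-time algorithm and no limit distribution for it. Two gaps remain between the bounds: a factor $(\log n)^{1/2}$ at $\kappa=2J$, and the dependence on growing $s$ and $p$ when $\kappa\le2J$.

## Appendix: Proof of Theorems

Questions of measurability can be settled by passing to countable dense sets of indices, and are not discussed further.

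### Proof of Theorem 1

The variable $\min_k\{\varepsilon_k+b_k(\varepsilon_k)'z\}$ is continuous in $z$, so its law is weakly continuous in $z$. The law of $(Y,Z)$ therefore determines $\Lambda(\cdot|z)$ for all $z$ near $0$, and hence determines $t^*$.

Let $\nu$ be the sum over $k$ of the images of $dH_k$ under $a\mapsto(a,b_k(a))$, restricted to $a<t^*$. Fix $t<t_1<t^*$. For $z$ near $0$, monotonicity gives $a+b_k(a)'z>t$ whenever $a\ge t_1$. So for smooth $\varphi$ with compact support in $(-\infty,t)$, equation (2) gives

$$\int\varphi(u)\,\Lambda(du|z)=\int_{a<t_1}\varphi(a+b'z)\,d\nu(a,b).$$

On $\{a<t_1\}$ the measure $\nu$ is finite and $b$ is bounded. Differentiating $m$ times at $z=0$ in a direction $e$ shows that $\int(e'b)^m\varphi^{(m)}(a)\,d\nu$ is determined.

Let $\gamma$ be smooth with compact support in $(-\infty,t)$. Let $\Gamma$ be its $m$-fold antiderivative that vanishes to the right of this support. To the left of the support, $\Gamma$ is a polynomial of degree less than $m$. Hence $\varphi=\zeta(\cdot/r)\Gamma$ satisfies $\varphi^{(m)}\to\gamma$ uniformly as $r\to\infty$. It follows that $\int(e'b)^m\gamma(a)\,d\nu$ is determined for all $m$, $e$ and $\gamma$. Since $b$ is bounded on the support of $\gamma\,d\nu$, these integrals determine $\nu$.

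Within $\{a<t^*\}$, the support of $\nu$ is the union of the $K$ arcs $\{(a,b_k(a)):a\in\operatorname{supp}\varepsilon_k,\ a<t^*\}$. These are nonempty, connected, relatively closed and disjoint, so they are its connected components. Each component gives $b_k$, and the restriction of $\nu$ to it gives $H_k$ on $(-\infty,t^*)$. ∎

### Proof of Theorem 2

Let $\Pi$ be the product of Lebesgue measure on $[-1,1]$ and the law of $Z_-$.

We first record the regularity of $c_m$. The polynomial of Step 1 is the Hermite interpolant of $v\mapsto\iota(v+\beta_1)$, where $\iota$ is a fixed smooth function equal to $1$ near $I_k$ and $0$ near the other intervals. Divided differences of a smooth function are smooth in the nodes. By Newton's formula, $c_m$ is therefore a fixed smooth function of $\beta_1$ and the nodes. For $a=a_l(\theta'x+u,z)$ we have

$$\partial_ua=\frac1{1+\dot b_l(a)'z},\qquad\partial_1a=\frac{\beta_1-b_{l1}(a)}{1+\dot b_l(a)'z},\qquad \frac1L\le1+\dot b_l(a)'z\le2.\tag{6}$$

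So $c_m$ has continuous derivatives in $(u,z_1)$ up to order $J$, all bounded by $C$. Also $1\le q\le e^{KL}$, by Condition 3.

**Lemma 1.** *For every test function,*

$$\Big|\int\Delta\psi\,d\Pi-\int g(z)\{A_k(\theta'x|z)-\tilde A_k(\theta'x|z)\}\,d\Pi(z)\Big|\le CR^{-\kappa}.$$

*Proof.* Fix $z_-$. For $u\le0$ define $G_0=\zeta(u/R)gc_0$ and

$$G_m(u,z)=\zeta(u/R)\int_0^u\frac{(u-w)^{m-1}}{(m-1)!}\,g(z)c_m(w,z)\,dw,\qquad m\ge1.$$

Set these functions and their derivatives to zero for $u>0$. Then $W=\sum_m(-\partial_1)^mG_m$. On $[-R,0]$ we have $\partial_u^mG_m=gc_m$. On $[-2R,-R]$, the $i$th derivative of the integral is $O(R^{m-i})$ and the $(m-i)$th derivative of $\zeta(u/R)$ is $O(R^{i-m})$. Hence $|\partial_u^mG_m|\le C$ everywhere.

Consider a line $u=u_0+vz_1$. For $0\le i<m$, the function $\partial_1^{m-1-i}\partial_u^iG_m$ vanishes at $u=0$. Along the line it is therefore Lipschitz, with compact support in $-1<z_1<1$. Its derivative along the line, obtained by applying $\partial_1+v\partial_u$, integrates to zero. So under the integral along the line, one factor $-\partial_1$ can be replaced by $v\partial_u$. Doing this $m$ times gives

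$$\int W(u_0+vz_1,z)\,dz_1=\int\sum_{m=0}^Jv^m(\partial_u^mG_m)(u_0+vz_1,z)\,dz_1.\tag{7}$$

Apply (7) to the line $u(z)=a+b_l(a)'z-\theta'x$, for a cause $l$ and a value $a\le0$. Its slope is $v=b_{l1}(a)-\beta_1$. At each of its points with $u\le0$, this slope equals the node $v_l(u,z)$, so $\sum_mc_mv^m=I(l=k)$ there. If $a\ge-R$, then $u(z)\ge-R$ for all $z$, because $\alpha\le-2B$. In that case (7) reads

$$\int W\{u(z),z\}\,dz_1=I(l=k)\int g(z)\,I\{a+b_k(a)'z\le\theta'x\}\,dz_1.$$

If $a<-R$, both sides of this equation are bounded by $C$. Integrate against $dH_l(a)$, sum over $l$, and use (2) and $H_l(-R)\le LR^{-\kappa}$. We obtain

$$\iint W(u,z)\,\Lambda(\theta'x+du\,|\,z)\,dz_1=\int g(z)A_k(\theta'x|z)\,dz_1+O(R^{-\kappa}).$$

The same equation holds for $\tilde M$ with the same $W$, because the polynomial interpolates at the nodes of both models. Subtract the two equations, integrate by parts in $u$, and substitute $\Lambda-\tilde\Lambda=q(F-\tilde F)$. By (4), the left side becomes $\int\Delta\psi\,dz_1$. Finally, integrate over $z_-$. ∎

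**Lemma 2.** *If $(k,\tau)$ is regular for $M$, then for every $\tilde M\in\mathcal M$,*

$$\|\theta_k^{\tilde M}(\tau)-\theta^M_k(\tau)\|\le C\sup_\psi\Big|\int\Delta\psi\,d\Pi\Big|+CR^{-\kappa},$$

*where the supremum is over the test functions built from $(M,\tilde M)$.*

*Proof.* Write $\theta_0=\theta_k^M(\tau)$, $\theta=(\alpha,\beta')'=\theta_k^{\tilde M}(\tau)$ and $h=-\log(1-\tau)$. We may assume $\theta\ne\theta_0$. Take $e=(\theta-\theta_0)/\|\theta-\theta_0\|$.

The function $\tilde A_k(\theta'x|z)$ equals the constant $\tilde h=\tilde H_k(\alpha)$. If $\tilde h<h$, then $\alpha=-2B$, and so $e'x\ge0$ throughout the cube. If $\tilde h>h$, then $\alpha=-L-2B$, and so $e'x\le0$ throughout. In all cases $g(z)(\tilde h-h)\le0$.

Next, $A_k(\theta_0'x|z)=h$. By regularity, (6) and the boundedness of $(\theta-\theta_0)'x$, the difference $A_k(\theta'x|z)-h$ has the sign of $e'x$ and absolute value at least $c|(\theta-\theta_0)'x|$. Therefore

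$$\int g\,(A_k-\tilde A_k)(\theta'x|z)\,d\Pi\ge c\,\|\theta-\theta_0\|\int e'x\,\tanh(e'x)\,\chi(z_1)\,d\Pi.$$

Under the probability measure $\chi\,d\Pi$, the coordinate $z_1$ is symmetric and independent of $z_-$. The mean of $|e'x|$ is thus at least the mean of $|e_1z_1|$, and at least the mean of $|e'x-e_1z_1|$. By Condition 4 it is at least $c$. Since $y\tanh y\ge\log\cosh y$, Jensen's inequality bounds the last integral below by $\log\cosh c>0$. Lemma 1 completes the proof. ∎

Put $B_n=\sup_\psi|n^{-1}\sum_i\omega_i\Delta\psi(Z_i)-\int\Delta\psi\,d\Pi|$.

**Lemma 3.** *For all $M\in\mathcal M$ and all covariate values, $E_M\{D_n(M)\mid Z_1,\dots,Z_n\}\le Cr_n$. Also $EB_n\le Cr_n$.*

*Proof.* Differentiate (3) and insert the result in (4). This represents $\psi$ as an integral of the elementary functions

$$f(w,z)\,q(\theta'x+u|z)\,I(y\le\theta'x+u),\qquad f\in\{f_0,\dots,f_J,\partial_uf_0\},\quad-2R\le u\le w\le0.\tag{8}$$

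The coefficients do not depend on the index of $\psi$. Their total absolute mass is $1$ at $u=0$, and at most $C(1+|u|)^{J-1}du$ for $u<0$. The function $\Delta\psi$ has the same representation, with the indicator replaced by $(F-\tilde F)(\theta'x+u|z)$.

Fix $u$ and $w$, and put $d=s\log(ep/s)$. We claim that, as the index of $\psi$ varies, each of these classes of elementary functions has covering numbers satisfying

$$\log\mathcal N\{\epsilon,L_2(Q)\}\le Cd/\epsilon\tag{9}$$

for every probability measure $Q$.

By (6), an elementary function is a fixed Lipschitz function of the following bounded quantities:

- $z_1$, $\beta_1$, $e_1$, $\tanh(e'x)$ and $I(y\le\theta'x+u)$;
- $b_{l1}^{(i)}(a)$ and $b_l^{(i)}(a)'z$ at $a=a_l(\theta'x+w,z)$, for $i\le J$, all $l$ and both models;
- $H_l\{a_l(\theta'x+u,z)\}$, for all $l$ and both models.

There are at most $e^{Cd}$ choices for the supports of the models, of $\theta$ and of $e$. Fix one choice. The functions $\tanh(e'x)$ and the indicators form VC-subgraph classes of index $O(s)$. Their entropy is at most $Cs\log(C/\epsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

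The second and third groups involve the models only on two intervals of length $L+4B$. Uniformly in $z$, they are Lipschitz in $\theta$ for the $\ell_1$ norm, and in $H_l$ and $b_l^{(i)}$ for the uniform norm on those intervals. A bounded class of Lipschitz curves on a bounded interval, with values in an $s$-dimensional normed space, has uniform entropy at most $Cs/\epsilon$. Indeed, on a grid of mesh $\epsilon$ there are $(C/\epsilon)^s$ choices for the first approximating value and $C^s$ for each later one. This proves (9).

For independent observations $\xi_i$ with empirical measure $P_n$, symmetrization and Dudley's inequality (van der Vaart and Wellner, 1996, Sections 2.2–2.3) give

$$E\sup_\gamma\Big|\frac1n\sum_i\{\gamma(\xi_i)-E\gamma(\xi_i)\}\Big|\le\frac C{\sqrt n}\,E\int_0^{\delta}\big[1+\log\mathcal N\{\epsilon,L_2(P_n)\}\big]^{1/2}d\epsilon,\tag{10}$$

where $\delta=\sup_\gamma\|\gamma\|_{L_2(P_n)}$.

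Condition on the covariates, so that the weights are fixed numbers in $[0,L]$. The functions (8) vanish unless $y\le u-B$. Let $\pi_n$ be the fraction of subjects with $Y_i\le u-B$. Condition 3 gives $E_M\pi_n\le KL(1+|u|)^{-\kappa}$. Applying (9) to the empirical measure of those subjects bounds the integral in (10) by $C(d\pi_n)^{1/2}$. So for the weighted functions (8), the left side of (10) is at most

$$CN^{-1/2}(1+|u|)^{-\kappa/2}.\tag{11}$$

Integrating over the representation of $\psi$ gives

$$E_M\{D_n(M)\mid Z_1,\dots,Z_n\}\le CN^{-1/2}\Big\{1+\int_0^{2R}(1+u)^{J-1-\kappa/2}du\Big\}\le Cr_n.$$

For the second assertion, let $\omega^*(z)\le L$ be the reciprocal of the conditional density of the first covariate. Both $\omega^*(Z)\Delta\psi(Z)$ and $\int\Delta\psi(z_1,Z_-)\,dz_1$ have mean $\int\Delta\psi\,d\Pi$. Let $U_n$ and $V_n$ be the suprema over $\psi$ of the absolute deviations of their sample means from this value.

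Their elementary functions are bounded by $C(1+|u|)^{-\kappa}$. They satisfy (9), which is preserved under multiplication by $\omega^*$ and under integration over $z_1$. Thus (10) again gives (11), and $EU_n+EV_n\le Cr_n$. The weights $\omega^*(Z_i)$ are feasible in (5), so the chosen weights make (5) at most $U_n+V_n+1/n$. Hence $B_n\le U_n+2V_n+1/n$. ∎

We now prove the theorem. Let $M_0$ be the true model. For a test function built from $(M_0,M)$, the triangle inequality gives $|\int\Delta\psi\,d\Pi|\le D_n(M_0)+D_n(M)+B_n$. Also $R^{-\kappa}\le Cr_n$. By Lemma 2, for every $M\in\mathcal M$,

$$\sup_{(k,\tau)\text{ regular for }M_0}\|\theta_k^M(\tau)-\theta_k(\tau)\|\le C\{D_n(M_0)+D_n(M)+B_n+r_n\}.\tag{12}$$

Since $D_n(\hat M)\le D_n(M_0)+1/n$, Lemma 3 gives (i). By Markov's inequality, the supremum in (i) is below $\lambda_n$ with probability tending to one, which gives (ii). ∎

### Proof of Theorem 3

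If two distributions have hazards $\lambda$ and $\lambda_0$, and the first has survival function $S$, their Kullback–Leibler divergence is

$$\int S\,\{\lambda\log(\lambda/\lambda_0)-\lambda+\lambda_0\}\,dt\le\int(\lambda-\lambda_0)^2/\lambda_0\,dt.\tag{13}$$

*A curve of matching moments.* Choose $v_l^0\in I_l$, in the interior when $d_l=2$. Put $P_0(v)=\prod_{l\ne k}(v-v_l^0)^{d_l}$. If $d_k=2$, choose $v_k^0$ so that $\dot P_0(v_k^0)\ne0$. This is possible because $P_0$ is not constant. Consider the equations

$$\sum_{l=1}^Kw_lv_l^m=\sum_{l=1}^K(v_l^0)^m+r\,I(m=J),\qquad m=0,\dots,J,\tag{14}$$

with $v_l=v_l^0$ held fixed when $d_l=1$. There are $J+1$ unknowns. At $w_l=1$ and $v_l=v_l^0$, the Jacobian is a confluent Vandermonde matrix and is invertible. So (14) has a smooth solution $w_l(r),v_l(r)$ for small $r$.

Differentiating (14) shows that, for any polynomial $P$ of degree at most $J$, the sum $\sum_l\{\dot w_l(0)P(v_l^0)+\dot v_l(0)\dot P(v_l^0)\}$ equals the coefficient of $v^J$ in $P$. If $d_k=1$, take $P=P_0$. If $d_k=2$, take

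$$P(v)=P_0(v)\{1-(v-v_k^0)\dot P_0(v_k^0)/P_0(v_k^0)\}.$$

In both cases $P$ has degree exactly $J$, and the sum reduces to $\dot w_k(0)P_0(v_k^0)$. Hence $\dot w_k(0)\ne0$. Fix $\eta_0>0$ so small that, for $0\le r\le\eta_0$, we have $v_l(r)\in I_l$ and $w_l(r)\in[1/2,2]$, and $w_k(r)-1$ has constant sign and exact order $r$.

*The base model.* Give every cause the hazard $h_0(a)=c_1\{1+\max(-a,0)\}^{-\kappa-1}$, with $c_1$ chosen so that $\alpha_k(\tau)=-5B$. Let $b_l\equiv(v_l^0,0,\dots,0)'$. If $d_k=2$, add to $b_{k1}$ a small smooth compactly supported function whose derivative at $-5B$ is nonzero.

*The alternative.* Let $\phi$ be a nonzero smooth function with values in $[0,1]$ and support in $(-2,-1)$. Take finitely many scales $R_i=8^i$ with $i\ge i_0$, where $i_0$ is a large constant, and amplitudes $\eta_i\in[0,\eta_0]$. On the window $a=1+R_i\sigma$, $-2<\sigma<-1$, give cause $l$ the hazard $h_0(a)w_l\{\eta_i\phi(\sigma)\}$ and the first slope $v_l\{\eta_i\phi(\sigma)\}$. Elsewhere keep the base model.

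For large $L$, both models lie in $\mathcal M$ and $(k,\tau)$ is regular for both. To the right of all the windows, the two functions $H_k$ differ by a constant of exact order

$$\delta=\sum_i\eta_iR_i^{-\kappa}.$$

So the two values of $\alpha_k(\tau)$ differ by at least $c\delta$. If $d_k=2$, so do the two values of $\beta_{k1}(\tau)$.

*The divergence.* The conditional hazards of $Y$ agree outside the disjoint ranges $t=1+R_iy$, $-3\le y\le-1/2$. On the $i$th range, the alternative has hazard $R_i^{-\kappa-1}\Phi(y,z_1/R_i,\eta_i)$. Here $\Phi(\cdot,\xi,\eta)$ is the sum over $l$ of the densities of the images of

$$c_1|\sigma|^{-\kappa-1}w_l\{\eta\phi(\sigma)\}\,d\sigma\qquad\text{under}\qquad\sigma\mapsto\sigma+\xi\,v_l\{\eta\phi(\sigma)\}.$$

The base model corresponds to $\eta=0$. For small $|\xi|$, the function $\Phi$ is smooth, bounded away from zero, and independent of $i$. For a smooth test function $\gamma$,

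$$\partial_\xi^m\int\gamma(y)\Phi(y,\xi,\eta)\,dy\,\Big|_{\xi=0}=\int\gamma^{(m)}(\sigma)\,c_1|\sigma|^{-\kappa-1}\sum_l(w_lv_l^m)\{\eta\phi(\sigma)\}\,d\sigma.$$

By (14), this does not depend on $\eta$ when $m<J$. Taylor's theorem therefore gives $|\Phi(y,\xi,\eta)-\Phi(y,\xi,0)|\le C\eta|\xi|^J$. By (13), the divergence between the two laws of the sample is at most

$$Cn\sum_i\eta_i^2R_i^{-\kappa-2J}.\tag{15}$$

*Choice of scales.*

- If $\kappa>2J$, use the single scale $R_{i_0}$ with amplitude $\eta_0n^{-1/2}$.
- If $\kappa<2J$, use one scale of order $n^{1/(\kappa+2J)}$ with amplitude $\eta_0$.
- If $\kappa=2J$, use the $m_n\asymp\log n$ scales with $R_i^\kappa\le\sqrt n$, and take $\eta_i=\eta_0R_i^\kappa(nm_n)^{-1/2}$.

In each case (15) is bounded and $\delta\ge c\rho_n$. Two laws with bounded divergence cannot be tested with vanishing error (Tsybakov, 2009, Theorem 2.2). This proves (i).

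For (ii), part (i) allows us to assume that $d=s\log(ep/s)$ exceeds a large constant. The Varshamov–Gilbert bound and its sparse form (Tsybakov, 2009; Raskutti et al., 2011) give at least $e^{cd}$ vectors $\gamma$ in the unit ball at mutual distance at least $c$, each supported on at most $s-1$ of the coordinates $2,\dots,p$.

Start from the base model with constant slopes, and add $c_2N^{-1/2}\gamma$ to $b_k$. This vector has $\ell_1$ norm at most $c_2(s/N)^{1/2}\le c_2$, so the model stays in $\mathcal M$ for small $c_2$. For bounded $y$ we have $\int\{h_0(t+y)-h_0(t)\}^2/h_0(t)\,dt\le Cy^2$. By (13), the pairwise divergences are at most $Cc_2^2n/N=Cc_2^2d$. For small $c_2$, Fano's inequality gives (ii). ∎

### Proof of Theorem 4

The statistic $D_n(M)$ involves the responses only through the events $\{Y_i\le t\}$ with $t\le-B$. Their conditional law is specified by $M$, so $d_n(M)$ is well defined, and coverage holds by construction. Lemma 3 and Markov's inequality give $d_n(M)\le Cr_n/\eta$ for all $M$ and all covariate values. Insert this bound in (12) and apply Lemma 3 again. ∎

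### Proof of Theorem 5

Moving each endpoint outward by at most $1/L$ shows that the true model $M_0$ belongs to $\mathcal M(\mathbf I)$ for some $\mathbf I\in\mathcal I$. Call such tuples valid.

The indicators in $Q_n$ form VC classes, and the functions $z\mapsto F_M(t-B\|z\|_\infty|z)$ are uniformly bounded and uniformly Lipschitz. By the Glivenko–Cantelli theorem, $Q_n(M)$ converges uniformly in $M$ to its population version $Q(M)$. Clearly $Q(M_0)=0$. Each $\mathcal M(\mathbf I)$ is compact under locally uniform convergence, by the Arzelà–Ascoli theorem. The tail bound in Condition 3 makes $Q$ continuous on it.

Suppose $\inf_{\mathcal M(\mathbf I)}Q=0$. Then $Q(M)=0$ for some $M\in\mathcal M(\mathbf I)$. By continuity, for each $t<0$ and all $z$ near $0$, the conditional distribution functions of $M$ and $M_0$ agree on $(-\infty,t]$. The proof of Theorem 1 shows that their measures $\nu$ agree on $\{a<0\}$.

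Since the true $H_k$ are strictly increasing, the graph of each true $b_k$ lies in the union of the $K$ graphs of $M$. Its first coordinate is continuous, so it stays in a single interval of $\mathbf I$. Two true causes cannot share an interval, because at each $a$ the model $M$ has only one slope vector for each interval. Hence $\mathbf I$ is valid.

Every invalid tuple thus has $\inf Q>0$, so $\hat{\mathbf I}$ is valid with probability tending to one. Apply Theorem 2 to each of the finitely many valid tuples. ∎
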